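# Online Learning and Matching with Unknown Arrival Rates: The Optimal Competitive Ratio for Every Load Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform with limited stock must choose an item for each arriving customer without knowing the purchase probabilities or the future traffic. With large budgets, it can earn almost the offline optimum when arrivals are stationary, and a $1-1/e$ fraction of it when they are adversarial. We determine what can be earned in between. Non-stationarity is described by a *load curve* $L$: some optimal offline plan sells at most a fraction $L(x)$ of each budget in any fraction $x$ of the season. We assume no smoothness, piecewise stationarity, or forecast. For every load curve and every set of reward levels, we give a one-dimensional variational formula for the optimal competitive ratio, an algorithm that attains it while learning the purchase probabilities, and a matching hard instance. With one reward per item, the ratio exceeds $1-1/e$ by an amount of order one minus the Gini coefficient of $L$, and it has a closed form under a bound on the peak rate. The guarantee extends to AdWords with smoothed arrival times.

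**Key words.** online algorithms, resource allocation, non-stationary arrivals, competitive analysis, bandit learning, smoothed analysis

**AMS subject classifications.** 68W27, 90B05, 90B60, 90C05

## 1. Introduction

An e-commerce platform with limited stock decides, one visitor at a time, which item to display. It does not know how likely each type of visitor is to buy each item, and it does not know who will arrive later. Experimentation removes the first uncertainty. When traffic changes over the season, the second remains: a unit sold now may be the only thing a later customer wants.

For large budgets, two extreme cases are well understood. Under stationary or randomly ordered arrivals, the optimal competitive ratio is $1$ [2, 10]. Under adversarial arrivals it is $1-1/e$ [18], even if purchase probabilities must be learned [9]. Boskovic, Chen, Kufel, and Zhou [4] approach the intermediate case by cutting the season into nearly stationary segments. In each segment they combine upper confidence bounds (UCB) with online gradient descent. Their segmentation takes slowly varying rate functions as input, and they point out the lack of an algorithm for which neither the rates nor the preferences are known.

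In this paper, we find the best possible guarantee when both are unknown and the platform has only a bound $L$ on how concentrated in time the offline sales need to be. With one reward per item, the optimal ratio is $1-\rho$, where $\rho\in[0,1]$ is the least number satisfying

$$\sup_{\mu}\int_\rho^1\!\int_u^\infty L\big(\mu(u,w]\big)\,\frac{dw}{w^2}\,du\le 1 .$$

The supremum is over probability measures on $[0,1]$. Theorem 4.2 proves this and its extension to arbitrary sets of reward levels. It has the following consequences.

- Every load curve beats $1-1/e$. If $L$ has Gini coefficient $g$, the gain lies between $(1-g)/e^2$ and $4(1-g)/e$.
- If each item's rewards range over $[\xi_0,1]$, the optimal ratio is of order $1/(HL(1/H))$, where $H=1+\ln(1/\xi_0)$. The adversarial order is $1/H$.
- For integer $K$, arbitrary rates that never exceed $K$ times their average are exactly as hard as $K$ stationary segments of equal length. This holds for every set of reward levels.
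- Suppose an adversary chooses the AdWords queries and gives each an independent arrival time with density at most an integer $K$. The optimal ratio is then $1-(1-1/K)^K$, which connects the random-order model to the adversarial one.

The algorithm is dual gradient descent with a new spending target. It releases just enough stock to cover the loss that the prices posted so far could still cause. Its analysis rests on the fact that an increasing price path releases the most stock. That same path defines the hard instance.

Section 2 gives the model and earlier work. Section 3 presents and analyzes the algorithm, and Section 4 proves that it is optimal. Section 5 evaluates the ratio, and Section 6 treats smoothed arrival times. Sections 7 and 8 summarize the results and list open questions.

## 2. Background

### 2.1. Offline Problem

The season is $[0,1]$. There are $n$ items and $m$ customer types. The types arrive as independent Poisson processes with integrable rates $\lambda_j(t)$. We write $N_j=\int_0^1\lambda_j$ and $T=\sum_jN_j$.

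The platform sees each customer's type and offers at most one item. If item $i$ is offered to type $j$, the customer buys a quantity $W\in[0,1]$. This quantity is drawn independently from a distribution that depends only on $(i,j)$ and has mean $P_{ij}$. The platform earns $r_i\xi_{ij}W$, and the total quantity of item $i$ sold may not exceed its budget $b_i$.

The rewards $r_i$ and budgets $b_i$ are known. The multipliers $\xi_{ij}$ are seen on arrival. They lie in a known compact set $\mathcal R$ of *reward levels*, with minimum $\xi_0>0$ and maximum $1$. The model of [4] has Bernoulli $W$ and $\mathcal R=\{1\}$. Deterministic $W$ with $\mathcal R=\{1\}$ gives AdWords, and larger sets $\mathcal R$ describe fare classes or type-dependent engagement.

The standard benchmark, which bounds the expected revenue of every policy, is

$$\mathrm{OPT}=\max_{x\ge0}\Big\{\sum_{i,j}r_i\xi_{ij}P_{ij}N_jx_{ij}\ :\ \sum_jP_{ij}N_jx_{ij}\le b_i\ \ \forall i,\quad \sum_ix_{ij}\le1\ \ \forall j\Big\}.\tag{2.1}$$

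We write ALG for the revenue of an online algorithm. Appendix A collects the notation.

### 2.2. Online Stationary Problem

For stationary arrivals, it suffices to keep one dual price per item and adjust it so that the budget is spent evenly [2]. Unknown purchase probabilities can be replaced by upper confidence bounds [1]. Cheung, Ma, Simchi-Levi, and Wang [9] showed that the cost of learning then separates from a primal–dual analysis of the kind introduced in [8]. We use their separation, and Lemma 3.2 below is standard.

### 2.3. Online Non-stationary Problem

For adversarial arrivals, Ma and Simchi-Levi [17] extended the ratio $1-1/e$ to a tight ratio for each set of reward levels. Between the extremes, vanishing regret is known for nearly stationary arrivals [21] and with accurate advice on demand volume [16]. It is also known against benchmarks that follow a given spending plan or stay close to even spending [5, 6, 20]. If the optimum spends up to $\kappa$ times faster than the even rate, even pacing guarantees a fraction $1/\kappa$; compare [2, 20]. Other intermediate models add traffic spikes to a forecast [12] or let daily spending exceed a nominal daily budget [14].

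The closest result is due to Feng and Niazadeh [13]. When customers come in $K$ batches, and each batch is seen in full before it is allocated, the optimal ratio is $1-(1-1/K)^K$. Here customers are served one at a time, and the traffic need not be stationary on any interval. Their constant appears as one special value of our formula.

Our hard instance builds on the nested random sets of [13, 15, 17]. Releasing only the stock needed to protect a target ratio is the threat-based principle of El-Yaniv, Fiat, Karp, and Turpin [11]. We apply it to the algorithm's own dual prices.

## 3. Online Integrated Algorithm

### 3.1. Mathematical Formulation

A *load curve* is a continuous, concave, nondecreasing function $L:[0,1]\to[0,1]$ with $L(0)=0$ and $L(1)=1$. A *plan* consists of measurable functions $x_{ij}(t)\ge0$ with $\sum_ix_{ij}(t)\le1$. Its sales rates and its value are

$$a_i(t)=\sum_j\lambda_j(t)P_{ij}x_{ij}(t),\qquad V(x)=\int_0^1\sum_{i,j}r_i\xi_{ij}\lambda_j(t)P_{ij}x_{ij}(t)\,dt .$$

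**Definition 3.1.** A plan is *$L$-paced* if $\int_Ea_i\le b_iL(|E|)$ for every item $i$ and every measurable $E\subseteq[0,1]$. Let $\mathrm{OPT}_L$ be the supremum of $V$ over $L$-paced plans. An instance is *$L$-regular* if $\mathrm{OPT}_L=\mathrm{OPT}$.

Averaging a plan over the arrivals of each type shows that $\mathrm{OPT}_L\le\mathrm{OPT}$. A sufficient condition for equality involves only the traffic:

$$\int_E\lambda_j\le N_jL(|E|)\quad\text{for all } j \text{ and } E.\tag{3.1}$$

Indeed, under (3.1) an optimal solution of (2.1), held constant in time, is $L$-paced. Stationary rates satisfy (3.1) with $L(x)=x$. Rates with $\lambda_j(t)\le\kappa N_j$ satisfy it with

$$L_\kappa(x)=\min\{1,\kappa x\}.$$

The platform knows $L$, but neither $\lambda$ nor $P$. An algorithm *attains the ratio* $\Gamma$ on a class if, for every instance of the class with $\mathrm{OPT}>0$, we have $\liminf\mathbb E[\mathrm{ALG}]/\mathrm{OPT}\ge\Gamma$ as all rates and budgets are multiplied by a common factor tending to infinity.

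For a target $\Gamma\in[0,1]$ and a price $u\in[0,1]$, define

$$\phi(u)=\phi_\Gamma(u)=\max_{\xi\in\mathcal R}\big(\Gamma\xi-(\xi-u)^+\big)^+ .\tag{3.2}$$

This is the largest amount by which the margin $(\xi-u)^+$ can fall short of the target $\Gamma\xi$. The function $\phi$ is nondecreasing and $1$-Lipschitz. It satisfies $0\le\phi(u)\le\Gamma u$, because $\Gamma\xi-(\xi-u)^+\le\Gamma\min\{\xi,u\}$. If $\mathcal R=\{1\}$, then $\phi(u)=(u-\rho)^+$ with $\rho=1-\Gamma$.

For a probability measure $\mu$ on $[0,1]$, put

$$J_\Gamma(\mu)=\int_0^1\!\int_u^\infty L\big(\mu(u,w]\big)\,\frac{dw}{w^2}\,d\phi_\Gamma(u),\qquad C(\Gamma)=\sup_\mu J_\Gamma(\mu).\tag{3.3}$$

The optimal ratio will be

$$\Gamma^*=\Gamma^*(L,\mathcal R)=\max\{\Gamma\in[0,1]:C(\Gamma)\le1\}.\tag{3.4}$$

Corollary 3.4 shows that this maximum exists.

### 3.2. Upper Confidence Bounds

Consider the $q$-th customer, of type $j$. Suppose item $i$ has been offered to this type $k$ times, with average purchase $\hat P_{ij}$. Set $\mathrm{UCB}_{ij}=1$ if $k=0$, and otherwise

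$$\mathrm{UCB}_{ij}=\min\big\{1,\ \hat P_{ij}+\sqrt{\beta_q/k}\big\},\qquad \beta_q=2\ln(2nmq).$$

Let $\Lambda_i(t)\ge0$ be the dual price of item $i$ just before time $t$, and let

$$\pi_{ij}(t)=r_i(\xi_{ij}-\Lambda_i(t))^+$$

be its margin. The platform offers an item maximizing $\pi_{ij}\mathrm{UCB}_{ij}$, and offers nothing if the maximum is zero.

**Lemma 3.2.** *Let $r^*=\max_ir_i$ and $\mathrm{Reg}=r^*\big(1+8\sqrt{nmT\ln(2nm(T+1))}\big)$. For any prices determined by the past,*

$$\mathbb E\int_0^1\sum_j\lambda_j(t)\max_i\pi_{ij}(t)P_{ij}\,dt\ \le\ \mathbb E\sum_{\text{offers}}\pi_{ij}W+\mathrm{Reg}.$$

*Proof.* The margins are predictable, so the left side equals the expected sum of $\max_i\pi_{ij}P_{ij}$ over the customers [7]. On the right side, $W$ may be replaced by its conditional mean $P_{ij}$.

Call customer $q$ *bad* if, for some $(i,j)$ and some $1\le k\le q$, the mean of the first $k$ samples of that pair differs from $P_{ij}$ by more than $\sqrt{\beta_q/k}$. By Hoeffding's inequality this has probability at most $2nmq\,e^{-2\beta_q}=(2nmq)^{-3}$. Bad customers therefore cost at most $r^*$ in total, in expectation.

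For any other customer, all the upper confidence bounds are valid. Nothing is lost if no offer is made. If the offered pair has been tried $k\ge0$ times, the loss is at most

$$r^*(\mathrm{UCB}_{ij}-P_{ij})\le2r^*\sqrt{2\beta_q/(k+1)}.$$

With $\hat T$ customers in all, summing over $k$ and applying Cauchy–Schwarz over the pairs gives at most $8r^*\sqrt{nm\hat T\ln(2nm(\hat T+1))}$. This is concave in $\hat T$, being a geometric mean of nonnegative concave functions. Jensen's inequality completes the proof. ∎

### 3.3. Online Gradient Descent with a Price-Dependent Target

Divide the season into $Q$ equal slots. Let

$$\Delta_p=L(p/Q)-L((p-1)/Q),$$

so that $\Delta_1\ge\dots\ge\Delta_Q\ge0$. Suppose an item has prices $v_1,\dots,v_Q\in[0,1]$ in these slots. Let $c_k(u)=\#\{l\le k:v_l>u\}$, and define $\Psi_0=0$ and

$$\Psi_k=\int_0^1L\big(c_k(u)/Q\big)\,d\phi(u)=\sum_{p=1}^k\Delta_p\,\phi(v_{(p)}),\qquad \sigma_k=\frac{\Psi_k-\Psi_{k-1}}{v_k}.\tag{3.5}$$

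Here $v_{(p)}$ is the $p$-th largest of $v_1,\dots,v_k$, and $\sigma_k=0$ if $v_k=0$. The two expressions for $\Psi_k$ agree because $c_k(u)\ge p$ exactly when $v_{(p)}>u$.

The number $\Psi_k$ bounds the shortfall, per unit of budget, that an $L$-paced plan can cause in the first $k$ slots. Selling a fraction $\sigma_k$ of the budget at price $v_k$ pays for its latest increase. We use $\sigma_k$ as the spending target. For $L(x)=x$ and $\Gamma=1$, it is the usual even target $1/Q$ whenever the price is positive.

The next lemma shows that these targets fit within the budget along every price path.

**Lemma 3.3.** *Let $\mu_v$ be the empirical distribution of $v_1,\dots,v_Q$. Then $0\le\sigma_k\le\Delta_1$ for all $k$, and*

$$\sum_{k=1}^Q\sigma_k\le J_\Gamma(\mu_v),$$

*with equality if $v_1\le\dots\le v_Q$.*

*Proof.* We have

$$\Psi_k-\Psi_{k-1}=\int_{u<v_k}\Delta_{c_k(u)}\,d\phi(u).$$

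This lies between $0$ and $\Delta_1\phi(v_k)\le\Delta_1v_k$, which proves the first claim. Writing $1/v_k=\int_{v_k}^\infty w^{-2}dw$ gives

$$\sum_k\sigma_k=\int_0^1\!\int_u^\infty\ \sum_{k:\,u<v_k\le w}\Delta_{c_k(u)}\ \frac{dw}{w^2}\,d\phi(u).$$

Fix $u<w$. The inner sum has $d=Q\mu_v(u,w]$ terms, and their indices $c_k(u)$ are distinct positive integers. The sum is therefore at most $\Delta_1+\dots+\Delta_d=L(\mu_v(u,w])$. If $v$ is nondecreasing, the indices are exactly $1,\dots,d$. ∎

Call $v$ a *ladder* if its entries are rational and $0<v_1\le\dots\le v_Q\le1$. With the convention $1/v_{Q+1}=0$, Lemma 3.3 and summation by parts show that every ladder satisfies

$$J_\Gamma(\mu_v)=\sum_{k=1}^Q\Big(\frac1{v_k}-\frac1{v_{k+1}}\Big)\sum_{l=1}^k\Delta_{k-l+1}\,\phi_\Gamma(v_l).\tag{3.6}$$

**Corollary 3.4.** *$C(\Gamma)$ is the supremum of (3.6) over all $Q$ and all ladders. The maximum in (3.4) exists, and $C(\Gamma)\le1$ exactly when $\Gamma\le\Gamma^*$.*

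*Proof.* Every $\mu$ is a weak limit of empirical distributions of ladders. Along such a sequence, the mass of $(u,w]$ converges unless $u$ or $w$ is an atom of $\mu$. Since $d\phi$ has no atoms, Fatou's lemma gives the first claim.

Each expression (3.6) is continuous and nondecreasing in $\Gamma$. Hence $C$ is lower semicontinuous and nondecreasing. Since $C(0)=0$, the other claims follow. ∎

### 3.4. Integrated Algorithm

Let $b=\min_ib_i$ and $\epsilon=(\xi_0b)^{-1/2}$, and assume $\epsilon\le1/4$. Set the step size to $\eta=\xi_0\epsilon$ and put $\theta=1-2\epsilon$. Choose $Q$ so large that $L(1/Q)\max_ib_i\le1$.

**Algorithm 1.**

*Input:* $r$, the budgets, $\mathcal R$, $L$, and a target $\Gamma\le\Gamma^*$. Initially $\Lambda_i=0$ for all $i$.

1. When a customer arrives, make an offer as in Section 3.2. If a quantity $W$ of item $i$ is sold, set $\Lambda_i\leftarrow\Lambda_i+\eta W$. Update the estimate for the offered pair.
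2. At the end of slot $k$, do the following for each item $i$.
   - Record $v_{ik}=(\Lambda_i-\eta)^+$.
   - Compute $\Psi_{ik}$ and $\sigma_{ik}$ from $v_{i1},\dots,v_{ik}$ by (3.5).
   - Release $s_{ik}=\theta b_i\sigma_{ik}$ units by setting $\Lambda_i\leftarrow\Lambda_i-\eta s_{ik}$.

An item is offered only when $\Lambda_i<1$. Thus $\Lambda_i<1+\eta$ at all times, and $v_{ik}\in[0,1]$. Moreover $s_{ik}\le b_i\Delta_1\le1$, and $s_{ik}>0$ only if $\Lambda_i>\eta$. The prices therefore stay nonnegative.

**Lemma 3.5.** *On every sample path, at least one unit of an item remains whenever it is offered. Moreover,*

$$\theta b_i\Psi_{iQ}\le\sum_{\text{offers of }i}W\,(\Lambda_i+\eta/2),\tag{3.7}$$

*where $\Lambda_i$ is the price just before the offer.*

*Proof.* At any time, the quantity sold equals the quantity released plus $\Lambda_i/\eta$. Apply Lemma 3.3 to the recorded prices, padded with zeros. The quantity released is at most $\theta b_iC(\Gamma)\le\theta b_i$. At an offer we have $\Lambda_i<1$, and $1\le1/\eta=\epsilon b\le\epsilon b_i$. So the quantity already sold is less than $b_i-\epsilon b_i\le b_i-1$.

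For (3.7), consider the potential $\Lambda_i^2/(2\eta)$, which starts at zero and is never negative. A sale raises it by

$$W\Lambda_i+\eta W^2/2\le W(\Lambda_i+\eta/2).$$

A release lowers it by

$$s_{ik}(\Lambda_i-\eta s_{ik}/2)\ge s_{ik}v_{ik}=\theta b_i(\Psi_{ik}-\Psi_{i,k-1}).$$

The total decrease cannot exceed the total increase. ∎

### 3.5. Lower Bound on the Revenue

**Theorem 3.6.** *On every instance, Algorithm 1 respects the budgets and satisfies*

$$\mathbb E[\mathrm{ALG}]\ge\Big(\Gamma-\frac4{\sqrt{\xi_0b}}\Big)\mathrm{OPT}_L-\mathrm{Reg}.$$

*The same bound holds, with $\mathbb E[\mathrm{OPT}_L]$ in place of $\mathrm{OPT}_L$, for any arrival process with predictable intensities $\lambda_j(t)$ and finite expected number of customers $T$. If each customer's purchase probabilities are seen on arrival and used in place of the upper confidence bounds, the term $\mathrm{Reg}$ can be dropped.*

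The second statement allows traffic that reacts to past arrivals, offers, and purchases.

*Proof.* We may assume $\Gamma>4\epsilon$. Fix a sample path and an $L$-paced plan $x$, which may depend on the whole path. Write $v_i(t)=v_{ik}$ for $t$ in slot $k$.

Prices only rise within a slot, so $\Lambda_i(t)\le v_i(t)+\eta$. By (3.2) and $\eta\le\epsilon\xi_{ij}$,

$$(\xi_{ij}-\Lambda_i(t))^+\ge(\xi_{ij}-v_i(t))^+-\eta\ge(\Gamma-\epsilon)\xi_{ij}-\phi(v_i(t)).$$

Multiply by $r_i\lambda_j(t)P_{ij}x_{ij}(t)$, sum over $i$ and $j$, and integrate. Since $\sum_ix_{ij}\le1$,

$$\int_0^1\sum_j\lambda_j\max_i\pi_{ij}P_{ij}\,dt\ \ge\ (\Gamma-\epsilon)V(x)-\sum_ir_i\int_0^1a_i(t)\,\phi(v_i(t))\,dt .$$

Because the plan is $L$-paced,

$$\int_0^1a_i(t)\,\phi(v_i(t))\,dt=\int_0^1\int_{\{t:\,v_i(t)>u\}}a_i(t)\,dt\,d\phi(u)\le b_i\Psi_{iQ}.$$

Take the supremum over plans and then take expectations. Lemmas 3.2 and 3.5 give

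$$(\Gamma-\epsilon)\,\mathbb E[\mathrm{OPT}_L]\le\mathbb E\sum_{\text{offers}}r_iW\Big(\xi_{ij}-\Lambda_i+\frac{\Lambda_i+\eta/2}{\theta}\Big)+\mathrm{Reg}\le\frac{1+\epsilon/2}{\theta}\,\mathbb E[\mathrm{ALG}]+\mathrm{Reg}.$$

The last step uses $\xi_{ij}>\Lambda_i$ at every offer, together with $\theta\le1$ and $\eta\le\epsilon\xi_{ij}$. The bound follows from $\theta/(1+\epsilon/2)\ge1-5\epsilon/2$.

The arrival process entered only through the first sentence of the proof of Lemma 3.2, which holds for any predictable intensities. If the probabilities are observed, that lemma holds with $\mathrm{Reg}=0$. ∎

## 4. Optimality for the Non-Stationary Problem

### 4.1. Instance Description

Fix $\Gamma$ and a ladder $v$ with $J_\Gamma(\mu_v)\ge1$. Choose $h>0$ such that all $n_k=h/v_k$ are integers, and set $n_{Q+1}=0$. There are $n_1$ items, each with $r_i=1$ and the same integer budget $b$. Order the items uniformly at random and let $S_k$ consist of the first $n_k$, so that

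$$S_1\supseteq S_2\supseteq\dots\supseteq S_Q\supseteq S_{Q+1}=\emptyset .$$

Call slot $l$ *active* if $\phi(v_l)>0$. For an active slot, choose $\xi^{(l)}\in\mathcal R$ attaining the maximum in (3.2), so that

$$(\xi^{(l)}-v_l)^+=\Gamma\xi^{(l)}-\phi(v_l).\tag{4.1}$$

There is a customer type $(l,S)$ for each active slot $l$ and each set $S$ of $n_l$ items. It buys one unit of any item of $S$ with certainty, at reward level $\xi^{(l)}$, and never buys other items.

During an active slot $l$, only the type $(l,S_l)$ arrives. Its rate is constant, and its expected number of customers is

$$N^{(l)}=b\sum_{k\ge l}(n_k-n_{k+1})\,\Delta_{k-l+1}.$$

Nobody arrives in the other slots. Sums over $l$ below run over active slots.

### 4.2. Upper Bound on the Competitive Ratio

**Theorem 4.1.** *All these instances are $L$-regular and have the same value $\mathrm{OPT}>0$. Every online algorithm has $\mathbb E[\mathrm{ALG}]\le\Gamma\cdot\mathrm{OPT}$ on at least one of them. This holds even if the algorithm is randomized, knows $P$, and is told $S_l$ at the start of slot $l$.*

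*Proof.* Consider the plan that sells $b\Delta_{k-l+1}$ units of each item in $S_k\setminus S_{k+1}$, at a constant rate, in each active slot $l\le k$. The increments $\Delta_p$ are nonincreasing. So on a set of times of measure $x$, an item's sales are at most $b$ times the piecewise linear interpolant of $L$ at $x$. By concavity this is at most $bL(x)$, and the plan is $L$-paced.

The plan serves every customer, so

$$\mathrm{OPT}_L=\mathrm{OPT}=\sum_lN^{(l)}\xi^{(l)}.$$

By (3.6),

$$\sum_lN^{(l)}\phi(v_l)=bh\,J_\Gamma(\mu_v)\ge bh,\tag{4.2}$$

and in particular $\mathrm{OPT}>0$.

Now take expectations over the random order as well. Let $X_l$ be the number of units that the algorithm sells in slot $l$, so that $\mathbb EX_l\le N^{(l)}$. Given everything up to the end of slot $l$, the set $S_Q$ is a uniformly random subset of $S_l$ of size $n_Q$. Each sale in slot $l$ therefore belongs to $S_Q$ with conditional probability $n_Q/n_l=v_l/v_Q$.

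The items of $S_Q$ have $bh/v_Q$ units in total. Hence $\sum_lv_l\,\mathbb EX_l\le bh$. Using (4.1) and (4.2),

$$\mathbb E[\mathrm{ALG}]=\sum_l\xi^{(l)}\,\mathbb EX_l\le bh+\sum_lN^{(l)}(\xi^{(l)}-v_l)^+=bh+\Gamma\cdot\mathrm{OPT}-\sum_lN^{(l)}\phi(v_l)\le\Gamma\cdot\mathrm{OPT}.$$

Some order of the items does no better than this average. ∎

**Theorem 4.2.** *For every load curve $L$ and every set $\mathcal R$ of reward levels, the largest ratio attainable on $L$-regular instances is $\Gamma^*(L,\mathcal R)$. It is the same whether or not $P$ is known.*

*Proof.* Multiply the rates and budgets by $z$. Then OPT grows linearly in $z$, while $\epsilon\to0$ and $\mathrm{Reg}=O(\sqrt{z\ln z})$. By Theorem 3.6, Algorithm 1 attains $\Gamma^*$.

If $\Gamma^*<\Gamma\le1$, Corollary 3.4 supplies a ladder with $J_\Gamma(\mu_v)>1$. The instances of Section 4.1 scale linearly with $b$, and there are finitely many orders. For any algorithm, one order therefore satisfies the bound of Theorem 4.1 for infinitely many $b$. Letting $\Gamma\downarrow\Gamma^*$ completes the proof. ∎

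## 5. Evaluation of the Optimal Ratio

### 5.1. Time Segmentation

We first consider $L=L_\kappa$. Write $\kappa=K+\alpha$ with integer $K\ge1$ and $0\le\alpha<1$. Define

$$C_k(\Gamma)=\sup_{0=w_0<w_1\le\dots\le w_k\le1}\ \sum_{l=1}^k\frac{\phi(w_l)-\phi(w_{l-1})}{w_l}.\tag{5.1}$$

**Theorem 5.1.**

*(a) If $\kappa=K$, then $C=C_K$. For every $\mathcal R$, the following three classes have the same optimal ratio $\Gamma^*$:*

- *$L_K$-regular instances;*
- *instances with $\lambda_j(t)\le KN_j$ for all $j$ and $t$;*
- *instances whose rates are constant on each of $K$ equal segments.*

*(b) If $\mathcal R=\{1\}$, then for every real $\kappa\ge1$ we have $\Gamma^*=1-\rho$, where $\rho\in[0,1)$ solves*

$$(1-\alpha)K\big(1-\rho^{1/K}\big)+\alpha(K+1)\big(1-\rho^{1/(K+1)}\big)=1.\tag{5.2}$$

*In particular, $\rho=(1-1/K)^K$ when $\kappa=K$, and $\rho=(\kappa-1)/(1+\sqrt{\kappa-1})^2$ when $1\le\kappa\le2$.*

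*Proof.* Fix $\mu$, with distribution function $F$. Let $U$ be uniform on $(0,1]$, and consider those points

$$p_l=(U+l-1)/\kappa,\qquad l\ge1,$$

that lie in $(0,1]$. There are $K+1$ of them if $U\le\alpha$, and $K$ otherwise. A subinterval of $(0,1]$ of length $x$ contains at least one of them with probability $L_\kappa(x)$.

Let $w_l=\min\{w:F(w)\ge p_l\}$. Then $w_l\in(u,w]$ exactly when $p_l\in(F(u),F(w)]$. Consequently

$$J_\Gamma(\mu)=\mathbb E\int_0^1\!\int_u^\infty\mathbf 1\{\exists l:u<w_l\le w\}\,\frac{dw}{w^2}\,d\phi(u)=\mathbb E\sum_{l:\,w_l>0}\frac{\phi(w_l)-\phi(w_{l-1})}{w_l}.\tag{5.3}$$

The second equality holds because the inner integral is $1/w_l$ for $u\in[w_{l-1},w_l)$, and zero beyond the last point. It follows that

$$C\le(1-\alpha)C_K+\alpha C_{K+1}.\tag{5.4}$$

(a) Take $Q=K$, so that $\Delta_1=1$ and the other increments vanish. For a ladder of length $K$, the expression (3.6) is then the sum in (5.1). By continuity, its supremum over ladders is $C_K$. Together with (5.4), this gives $C=C_K$.

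So for every $\Gamma>\Gamma^*$, the hard instances can be built with $Q=K$. They belong to the third class, which is contained in the second, which is contained in the first.

(b) Let $\phi(u)=(u-\rho)^+$ with $0<\rho<1$, and put $w_l'=\max\{w_l,\rho\}$. The sum in (5.1) equals $\sum_l(1-w'_{l-1}/w'_l)$, and the product of these ratios is at least $\rho$. The inequality of arithmetic and geometric means gives

$$C_k=k(1-\rho^{1/k}),$$

attained at $w_l=\rho^{1-l/k}$.

The maximizers for $K+1$ and $K$ interlace, since $l/(K+1)\le l/K\le(l+1)/(K+1)$ for $l\le K$. Let $\mu$ put mass $\alpha/\kappa$ on each point of the first maximizer and $(1-\alpha)/\kappa$ on each point of the second. In (5.3), the points $w_l$ form the first maximizer when $U\le\alpha$ and the second otherwise.

Thus (5.4) is an equality, and $C(1-\rho)$ is the left side of (5.2). That expression decreases continuously and strictly from $\kappa$ to $0$ on $[0,1]$, which identifies $\Gamma^*$. The two special values follow by substitution. ∎

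### 5.2. General Load Curves

The Gini coefficient of $L$ is $g=2\int_0^1L-1$. It equals $0$ for stationary traffic and is always less than $1$.

**Theorem 5.2.** *Let $L$ be any load curve.*

*(a) If $\mathcal R=\{1\}$, then*

$$\frac{1-g}{e^2}\le\Gamma^*-\Big(1-\frac1e\Big)\le\frac{4(1-g)}{e}.$$

*(b) If $\mathcal R=[\xi_0,1]$ and $H=1+\ln(1/\xi_0)$, then*

$$\frac1{3HL(1/H)}\le\Gamma^*\le\frac6{HL(1/H)}.$$

*Moreover, $\Gamma^*\to1/L'(0)$ as $\xi_0\to0$, where $1/\infty=0$.*

*Proof.* Both upper bounds use the same test measure. Let $\mu^M$ be the law of $e^{-Z}$ with $Z$ uniform on $[0,M]$. Under the substitution $u=e^{-p}$, $w=ue^q$, with $0\le p\le M$ and $q>0$,

$$\frac{dw\,du}{w^2}=e^{-q}\,dq\,dp,\qquad \mu^M(u,w]=\frac{\min\{p,q\}}M.\tag{5.5}$$

(a) Write $\Gamma=1-\rho$ and $M=\ln(1/\rho)$. By concavity,

$$L(x)=\int\min\{1,x/s\}\,\nu(ds)$$

for a probability measure $\nu$ on $(0,1]$. Explicitly, $\nu(ds)=-s\,dL'(s)$, with $L'$ set to zero from $1$ onward. Integrating over $x$ gives $\int s\,d\nu=1-g$.

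The function $k\mapsto k(1-\rho^{1/k})$ is concave. So (5.4) bounds $C$ for the curve $L_{1/s}$ by

$$\frac{1-\rho^s}{s}=\int_0^Me^{-sy}\,dy.$$

This is convex in $s$, and hence at most $(1-s)M+s(1-\rho)$. Since $J_\Gamma$ is linear in $L$,

$$C(1-\rho)\le gM+(1-g)(1-\rho).$$

Take $z=(1-g)/e$ and $\rho=(1-z)/e$. Then $M\le1+z/(1-z)$ and $g\le(1-z)^2$, so $gM\le g+z(1-z)$. Also $(1-g)\rho=z(1-z)$. Hence $C(1-\rho)\le1$, which proves the lower bound.

For the upper bound, let $A=\int_0^1(1-L)=(1-g)/2$. If $A\ge1/8$, the bound follows from $\Gamma^*\le1$. Otherwise take $M=1+4A$ and $\rho=e^{-M}$. Under the measure in (5.5), the variable $y=\min\{p,q\}$ has density $(1+M-y)e^{-y}\le1+M$ on $[0,M]$, with total mass $M$. Therefore

$$J_\Gamma(\mu^M)\ge M-(1+M)MA=1+2A-12A^2-16A^3>1.$$

Thus $\Gamma^*<1-e^{-1-4A}\le1-1/e+4A/e$.

(b) Here $\phi(u)=(u-(1-\Gamma)\xi_0)^+$ for $u\le\xi_0$, and $\phi(u)=\Gamma u$ for $u\ge\xi_0$. For every $\mu$,

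$$\int_0^1\!\int_u^\infty\mu(u,w]\,\frac{dw}{w^2}\,d\phi(u)=\int_{(0,1]}\frac{\phi(v)}v\,\mu(dv)\le\Gamma.\tag{5.6}$$

For $\Gamma\le1/2$, we also have

$$\int_0^1\frac{d\phi(u)}u=-\ln(1-\Gamma)+\Gamma(H-1)\le2\Gamma H.$$

Concavity and monotonicity give $L(x)\le L(1/H)(1+Hx)$. Hence $C(\Gamma)\le3\Gamma HL(1/H)$ for $\Gamma\le1/2$. Since $HL(1/H)\ge1$, the lower bound follows.

Next, test with $\mu^H$ and keep only $u\ge\xi_0$. By (5.5), $C(\Gamma)\ge\Gamma I_H$, where

$$I_H=\int_0^{H-1}\!\!\int_0^\infty L\big(\min\{p,q\}/H\big)\,e^{-q}\,dq\,dp.$$

So $\Gamma^*I_H\le1$. If $H\ge4$, the region $p,q\ge1$ gives

$$I_H\ge\frac{(H-2)L(1/H)}e\ge\frac{HL(1/H)}6.$$

If $H<4$, the claimed upper bound exceeds $1$.

Finally, (5.6) and $L(x)\le L'(0)x$ give $\Gamma^*\ge1/L'(0)$. The region $p\ge q$ gives

$$I_H\ge\int_0^{H-1}(H-1-q)\,L(q/H)\,e^{-q}\,dq.$$

By Fatou's lemma, $\liminf_{H\to\infty}I_H\ge L'(0)\int_0^\infty qe^{-q}dq=L'(0)$, which proves the limit. ∎

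### 5.3. Numerical Values

Table 1 evaluates (5.2). Its last row is the better of the guarantees from adversarial inventory balancing and from even pacing, discussed in Section 2.3.

| Peak ratio $\kappa$ | 1 | 1.25 | 1.5 | 2 | 3 | 4 |
|---|---|---|---|---|---|---|
| $\Gamma^*$ | 1 | 0.889 | 0.828 | 0.750 | 0.704 | 0.684 |
| $\max\{1-1/e,\,1/\kappa\}$ | 1 | 0.800 | 0.667 | 0.632 | 0.632 | 0.632 |

*Table 1. Competitive ratios with one reward per item.*

The illustrative rate function in Section 4.1 of [4] drops from about $30$ to about $5$ halfway through the season. Its peak is less than $1.73$ times its average. If every type obeys that bound, Algorithm 1 attains a ratio above $0.78$, however often and whenever the rates change.

## 6. Smoothed Arrival Times

We now drop the Poisson assumption and use the bounded-density model of smoothed analysis [3]. An adversary fixes customers $j=1,\dots,m$. Each arrives once, at an independent time $t_j$ whose density $f_j$ satisfies $\int_Ef_j\le L(|E|)$ for all measurable $E$.

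The platform knows neither $m$ nor the densities. It sees a customer's purchase probabilities and reward levels on arrival. The benchmark is (2.1) with all $N_j=1$. The curve $L_1$ gives the random-order model, while $L_\kappa$ with $\kappa\ge m$ permits any fixed order.

**Theorem 6.1.** *Let $D\ge1$ and $\omega=\max_j\int_{\{f_j>D\}}f_j$. Algorithm 1, run with $\Gamma=\Gamma^*$ and the observed probabilities, satisfies*

$$\mathbb E[\mathrm{ALG}]\ge\Big(\Gamma^*-\omega-7\sqrt{\frac{D\ln b}{\xi_0b}}\Big)\mathrm{OPT}.$$

*For $L=L_K$ with integer $K$, no algorithm can guarantee a constant larger than $\Gamma^*$ as $b\to\infty$.*

We always have $\omega\le L(1/D)$. Taking $D=\sqrt b$ therefore makes the error vanish as $b\to\infty$, uniformly in $n$ and $m$. For densities bounded by $\kappa$, we may take $D=\kappa$ and $\omega=0$.

*Proof.* Let $\bar F_j(t)=\Pr(t_j\ge t)$. Regard customer $j$ as a type with predictable intensity

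$$\lambda_j(t)=\mathbf 1\{t_j\ge t\}\,f_j(t)/\bar F_j(t).$$

Put $\zeta=\epsilon\sqrt{D\ln b}$. Since $b\ge16$, we have $\zeta\ge\epsilon\ge1/b$. We may assume $\omega+7\zeta<\Gamma^*$. By Theorem 3.6, it suffices to show that

$$\mathbb E[\mathrm{OPT}_L]\ge(1-\omega-3\zeta)\,\mathrm{OPT}.$$

Let $x^*$ solve (2.1), and set $a_{ij}=P_{ij}x^*_{ij}\in[0,1]$. Let $B_j=\{t:f_j(t)\le D,\ \bar F_j(t)\ge\zeta\}$, so that $\int_{B_j}f_j\ge1-\omega-\zeta$. Define

$$Z_i(t)=(1-\zeta)\sum_ja_{ij}\lambda_j(t)\mathbf 1_{B_j}(t),\qquad e_i(t)=(1-\zeta)\sum_ja_{ij}f_j(t)+\zeta b_i .$$

Since $\sum_ja_{ij}\le b_i$ and $L(x)\ge x$, we have $\int_Ee_i\le b_iL(|E|)$. The plan

$$x_{ij}(t)=(1-\zeta)\,x^*_{ij}\,\mathbf 1_{B_j}(t)\,\min\{1,e_i(t)/Z_i(t)\}$$

has sales rates $\min\{Z_i,e_i\}$, so it is $L$-paced. Without its last factor, its expected value would be at least $(1-\zeta)(1-\omega-\zeta)\mathrm{OPT}$.

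It remains to bound the loss from that factor. We have $\mathbb EZ_i(t)\le e_i(t)-\zeta b_i$, and $(y-c)^+\le y^2/(4c)$ for $c>0$. By independence of the arrival times,

$$\mathbb E\int_0^1(Z_i-e_i)^+\,dt\le\frac1{4\zeta b}\int_0^1\operatorname{Var}Z_i(t)\,dt\le\frac1{4\zeta b}\sum_ja_{ij}\int_{B_j}\frac{f_j^2}{\bar F_j}\,dt\le\frac{D\ln(1/\zeta)}{4\zeta b}\sum_ja_{ij}\le\frac{\zeta\xi_0}4\sum_ja_{ij}.$$

Each lost unit of item $i$ is worth at most $r_i$. So the expected lost value is at most $\zeta\,\mathrm{OPT}/4$, which proves the guarantee.

For the last claim, use the instances of Section 4.1 with $Q=K$, as in Theorem 5.1(a). The numbers $N^{(l)}=b(n_l-n_{l+1})$ are integers. Replace the Poisson stream in slot $l$ by exactly $N^{(l)}$ customers with arrival times uniform on that slot. Their densities are bounded by $K$, and the proof of Theorem 4.1 applies unchanged. ∎

## 7. Conclusion

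A bound on how concentrated the offline sales are in time is enough to improve on adversarial guarantees, and (3.4) gives the exact improvement. One dual price per item attains it. The algorithm never estimates an arrival rate or detects a change, and learning the purchase probabilities costs only a lower-order term. Time segmentation retains an exact meaning in the analysis: a peak-to-average ratio of $K$ costs as much as $K$ stationary segments of equal length.

## 8. Future Work

Theorem 4.2 is exact for $L$-regular instances. Its guarantee also holds on the smaller class defined by the traffic condition (3.1), and in the smoothed model. For those two classes we have proved a matching upper bound only when $L=L_K$ with integer $K$. Other curves may admit better ratios there.

Algorithm 1 takes $L$ as input. Since random-order and adversarial guarantees are known to conflict [19], it is natural to ask which guarantees can hold for several load curves at once. Small budgets, and purchases that consume several items, also remain open.

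## Appendix A. Notations

| Symbol | Meaning |
|---|---|
| $n,\ m,\ T$ | Number of items, number of types, expected number of customers |
| $r_i,\ b_i,\ b$ | Reward, budget, smallest budget |
| $P_{ij},\ \xi_{ij}$ | Mean purchase and reward level of a pair |
| $\mathcal R,\ \xi_0$ | Set of reward levels and its minimum |
| $\lambda_j,\ N_j$ | Arrival rate and its integral |
| $L,\ \Delta_p$ | Load curve and its increments over $Q$ slots |
| $\Lambda_i,\ \eta$ | Dual price and step size |
| $\phi,\ \Psi_k,\ \sigma_k$ | Unit shortfall, cumulative shortfall bound, spending target |
| $J_\Gamma,\ C,\ \Gamma^*$ | Functional (3.3), its supremum, optimal ratio |
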